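# Difference-in-Differences in Long Panels with Outcome-Dependent Missingness: A Sharp Threshold at One Quarter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-Differences (DiD) studies often follow units over many waves, and few units respond at all of them. Efficient estimators are known for two periods when missingness of one outcome depends on the next, provided the next is always observed. In a long panel the next outcome can be missing too, so each correction needs a further correction. We determine when this chain is stable. Let response at each wave depend arbitrarily on the observed history and on the next outcome, with probability at least $\gamma$, and leave the serial dependence of the outcomes unrestricted. The semiparametric efficiency bound for the Average Treatment Effect on the Treated (ATT) is bounded uniformly in the number of waves if and only if $\gamma>1/4$. The exact worst-case variance inflation is $1/\gamma$ for $\gamma\ge1/2$, as in two periods, and $4\gamma/(4\gamma-1)$ for $1/4<\gamma\le1/2$. Above the threshold, the assumption made at the last wave is forgotten exponentially fast. There we also give a multiply robust estimator that, under rate conditions on its nuisance functions, is efficient however fast the panel grows. Below the threshold, the minimax rate with known response probabilities is $n^{-\log(1-2\gamma)/\log\gamma}$. With unknown probabilities and $\gamma<1/9$, uniformly consistent estimation is impossible.

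## 1 Introduction

Difference-in-Differences estimates a causal effect by comparing outcome changes in treated and untreated groups. For balanced panels its efficiency theory is well developed, both with two periods (Sant'Anna and Zhao, 2020) and with staggered adoption (Callaway and Sant'Anna, 2021; Chen et al., 2025). Testa, Kennedy and Reimherr (2025) extend the two-period theory to missing outcomes. Their most distinctive model lets missingness of one outcome depend on the other, which must then be observed for everyone. When both outcomes can be missing they drop this dependence, and they leave longer panels to future work.

The obstacle in a longer panel is that the variable needed to adjust one wave is itself incomplete. Methods for such non-monotone data usually require a complete record to have probability bounded away from zero (Robins et al., 1994; Sun and Tchetgen Tchetgen, 2018; Malinsky et al., 2022). With 30 waves and an independent 80% chance of responding at each, about one record in 800 is complete.

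The closest earlier work starts with the permutation model of Robins (1997), which removes missingness one variable at a time; see also Sadinle and Reiter (2018). Guo et al. (2023) and Levis and Kennedy (2025) work out its influence function for two variables. For long studies, Scharfstein et al. (2021) make the model computationally tractable by assuming that both outcomes and responses are Markov. Díaz (2026), in a different model, also imposes finite memory because complete histories become rare. To our knowledge, none of this work determines whether the information in the data survives as the number of waves grows.

This paper answers that question when the assumption of Testa et al. is imposed at every wave. For a fixed number of waves, identification and the influence function follow Robins's recursive idea, and we claim little novelty for them. Our contributions are:

- a sharp threshold, with exact constants, for the efficiency bound (Theorem 2.7);
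- a global stability inequality that removes the need for a fully observed wave (Theorem 2.9);
- the statistical limits below the threshold (Theorem 2.11);
- efficient inference with no restriction on the number of waves (Theorem 3.3).

Appendix B lets response depend on several subsequent outcomes.

### 1.1 Problem setup

There are $T$ waves. Each unit has covariates $X$ and a treatment date $G\in\{2,\dots,T,\infty\}$, and $Z=(X,G)$ is always observed. At wave $s$, the potential outcome under treatment date $g$ is $Y_s^{(g)}$ and the realized outcome is $Y_s$. The indicator $R_s$ equals one if $Y_s$ is recorded. The *observed history* is
$$H_0=Z,\qquad H_s=(H_{s-1},R_s,R_sY_s).$$
We observe $n$ i.i.d. copies of $\mathcal D=H_T$. For $2\le g\le t\le T$, the target is
$$\theta^\star=\mathbb E\big[Y_t^{(g)}-Y_t^{(\infty)}\mid G=g\big].$$
We write $A=1\{G=g\}$, $A_\infty=1\{G=\infty\}$, $\mathbb V$ for variance and $\|\cdot\|$ for the $L^2$ norm.

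## 2 Identification and efficiency bounds

The causal assumptions are the usual ones.

**Assumption 2.1 (Identifiability).** For a constant $B\ge2$:

- **a. Conditional parallel trends.** $\mathbb E[Y_t^{(\infty)}-Y_{g-1}^{(\infty)}\mid X,G]$ is the same for $G=g$ and $G=\infty$.
- **b. Consistency and no anticipation.** $Y_s=Y_s^{(G)}$, and $Y_{g-1}^{(g)}=Y_{g-1}^{(\infty)}$.
- **c. Positivity and boundedness.** $\mathbb E[A]\ge1/B$, $\mathbb P[G=\infty\mid X]\ge1/B$ and $|Y_s|\le B$.

For the missingness mechanism, put $Y_{T+1}=0$ and $C_s=(H_{s-1},Y_{s+1})$.

**Assumption 2.2 (Outcome-dependent missingness at every wave).** For a constant $\gamma\in(0,1)$ and $s=1,\dots,T$:

- **a. No unmeasured confounding.** $Y_s\perp\!\!\!\perp R_s\mid C_s$.
- **b. Per-wave overlap.** $\gamma_s:=\mathbb P[R_s=1\mid C_s]\ge\gamma$.

**Example 2.3 (Chart retrieval).** Suppose the chart from visit $s$ is more likely to be retrieved when the patient is unwell at visit $s+1$, and when earlier charts were retrieved. The chart from visit $s+1$ is subject to the same process. The reason that a chart is missing may then itself be missing.

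**Remark 2.4.** With $T=2$ and $R_2\equiv1$, Assumption 2.2 is Assumption 2.4 of Testa et al. (2025) with a uniform overlap bound. In general the data are missing not at random. Only an ordering of the waves is used. Reversing it lets nonresponse depend on the *previous* outcome, recorded or not. That version contains the first-order benchmark model of Scharfstein et al. (2021), without its Markov restrictions.

For a square-integrable $f=f(H_{s-1},Y_s)$, define the augmented inverse-probability transform
$$\mathcal A_sf=\mu+\frac{R_s}{\gamma_s}(f-\mu),\qquad \mu=\mathbb E[f\mid C_s]=\mathbb E[f\mid C_s,R_s=1].\tag{1}$$
The result is a function of $(H_s,Y_{s+1})$, so $\mathcal A_{s+1}$ can be applied to it. Continuing to the last wave gives a function of $\mathcal D$, the *pseudo-outcome*
$$\tilde Y_s=\mathcal A_T\cdots\mathcal A_{s+1}\mathcal A_sY_s.$$
Also define
$$w(X)=\frac{\mathbb P[G=g\mid X]}{\mathbb P[G=\infty\mid X]},\qquad \omega=\frac{A-A_\infty w(X)}{\mathbb E[A]},\qquad \eta(X)=\mathbb E[Y_t-Y_{g-1}\mid X,G=\infty].$$

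**Lemma 2.5 (Identification of ATT).** *Under Assumptions 2.1 and 2.2, the law of $(C_s,R_s,Y_s)$ is identified for each $s$, and $\theta^\star=\mathbb E[\omega(\tilde Y_t-\tilde Y_{g-1})]$.*

**Proposition 2.6 (Semiparametric efficiency bound).** *In the model of all laws that satisfy Assumptions 2.1 and 2.2 for some $B$ and $\gamma$, the efficient influence function of $\theta^\star$ is*
$$\varphi(\mathcal D)=\omega\big(\tilde Y_t-\tilde Y_{g-1}-\eta(X)\big)-\frac{A}{\mathbb E[A]}\theta^\star.$$
*The efficiency bound is*
$$\mathbb V[\varphi]=\mathbb V\big[\mathbb E[\varphi\mid Z]\big]+\mathbb E\big[\omega^2\,\mathbb V[\tilde Y_t-\tilde Y_{g-1}\mid Z]\big].\tag{2}$$

Missingness affects only the second term of (2). To measure its effect, let $V_T(\gamma)$ be the smallest constant such that
$$\mathbb V[\tilde Y_s\mid Z]\le V_T(\gamma)\,\mathbb V[Y_s\mid Z]$$
for every $s$ and every law satisfying Assumption 2.2. A single transform can multiply a second moment by $1/\gamma$, which gives $V_T(\gamma)\le\gamma^{-T}$. Our main result shows that the truth is very different.

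**Theorem 2.7 (Threshold at one quarter).**

- **a.** *If $\gamma>1/4$, then*
$$\sup_TV_T(\gamma)=\lim_{T\to\infty}V_T(\gamma)=\begin{cases}\dfrac1\gamma,&\gamma\ge1/2,\\[2mm]\dfrac{4\gamma}{4\gamma-1},&1/4<\gamma\le1/2.\end{cases}$$
- **b.** *If $\gamma=1/4$, then $T+3\le V_T(\gamma)\le3T+1$.*
- **c.** *If $\gamma<1/4$, then $V_T(\gamma)$ is of exact order $(\gamma^{-1/2}-1)^{2T}$.*

*The supremum of $\mathbb V[\varphi]$ over $(g,t)$ and over laws satisfying Assumptions 2.1 and 2.2 is of exact order $V_T(\gamma)$, with constants depending only on $B$ and $\gamma$.*

**Remark 2.8.** For $\gamma\ge1/2$, an arbitrarily long chain of missing outcomes costs no more in the worst case than one missing outcome. In the 30-wave example the inflation is at most $1.25$.

The reason is that, for any constant $c$, the term $cR_sf$ is already observed and needs no further correction. Only $\mathcal A_sf-cR_sf$ has to be passed to the next wave. For $\gamma>1/4$, set
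$$c=\gamma^{-1/2},\qquad\rho=(2-2\sqrt\gamma)^{1/2}<1.\tag{3}$$
We show that the part passed on has norm at most $\rho\|f\|$.

An efficiency bound compares infinitesimally close laws. The same contraction holds between any two laws in the model. For laws $P,Q$ and a random vector $U$ with densities $p,q$, let
$$d(U)=\Big(\int\frac{(p-q)^2}{p+q}\Big)^{1/2}\le\sqrt2$$
be the distance of Le Cam (1986) between the two distributions of $U$.

**Theorem 2.9 (Stability and forgetting).** *Let $\gamma>1/4$, and let $P$ and $Q$ satisfy Assumption 2.2 at waves $s,\dots,K$, possibly with different response probabilities. Then*
$$d(H_{s-1},Y_s)\le\frac{c}{1-\rho}\,d(H_K)+\rho^{K+1-s}\,d(H_K,Y_{K+1}).$$
*In particular, suppose Assumption 2.1 holds and Assumption 2.2 is imposed only at waves $1,\dots,T-1$. Then two laws with the same distribution of $\mathcal D$ have ATTs that differ by at most $4B\|\omega\|\rho^{T-t}$.*

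**Remark 2.10.** At the last wave, Assumption 2.2 says that $Y_T$ is missing at random. Theorem 2.9 shows that further follow-up makes this assumption unnecessary.

It also gives consistency with no model for the response probabilities. Fix $g$ and $t$, and suppose there are no covariates and each $(R_s,R_sY_s)$ takes at most $N$ values. Within each cohort, choose a law satisfying Assumption 2.2 whose distribution of $H_K$ is nearest to the empirical one. Then $d(H_K)=O_{\mathbb P}(\sqrt{N^K/n})$. Taking $K=\min\{T,\lfloor\log n/(2\log N)\rfloor\}$ estimates the ATT at a polynomial rate, uniformly in $T$.

Below the threshold, the difficulty affects every estimator.

**Theorem 2.11 (Limits below the threshold).** *Suppose there are no covariates and Assumptions 2.1 and 2.2 hold. In the lower bounds take $g=t=2$. The constants $c_0,C_0>0$ depend only on $\gamma$.*

- **a.** *Let $\gamma<1/4$ and $\kappa=\log(1-2\gamma)/\log\gamma<1/2$, and suppose the functions $\gamma_s$ are known. Some estimator has error $O_{\mathbb P}(n^{-\kappa})$, uniformly over $T$ and all laws. Conversely, if $T\ge C_0\log(2n)$, every estimator has error at least $c_0n^{-\kappa}$ with probability at least $1/4$ under some law with binary outcomes.*
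- **b.** *Let $\gamma<1/9$, and suppose the functions $\gamma_s$ are unknown. If $T\ge C_0\log(2n)$, every estimator has error at least $c_0$ with probability at least $1/4$ under some law with outcomes in $\{-1,0,1\}$.*

We next construct an estimator that attains the efficiency bound above the threshold.

## 3 Estimation and inference

Throughout this section $\gamma>1/4$, and $c$ and $\rho$ are as in (3). We use cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018). Each observation is evaluated with nuisance estimates trained on the other folds. We suppress the fold index, and expectations treat the training data as fixed.

Choose a stopping wave $K$ with $t\le K\le T$. For each $s\in\{g-1,t\}$, start from $\hat u_s=Y_s$ and set
$$\hat u_{k+1}=\hat\mu_k+\frac{R_k}{\hat\gamma_k}(\hat u_k-\hat\mu_k)-cR_k\hat u_k,\qquad \hat Y_s=c\sum_{k=s}^KR_k\hat u_k+1\{K=T\}\,\hat u_{T+1}.\tag{4}$$
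Here $\hat\gamma_k$ and $\hat\mu_k$ are functions of $C_k$. They estimate $\gamma_k$ and the *nested regression* $\bar\mu_k=\mathbb E[\hat u_k\mid C_k]$. Since $\hat u_k$ is a function of $(H_{k-1},Y_k)$, each product $R_k\hat u_k$ is observed. The estimator is
$$\hat\theta=\frac{\sum_i\hat\psi(\mathcal D_i)}{\sum_iA_i},\qquad\hat\psi=\big(A-A_\infty\hat w(X)\big)\big(\hat Y_t-\hat Y_{g-1}-\hat\eta(X)\big).$$

**Remark 3.1 (Multiple robustness).** For $K=T$, identities (A3) and (A4) show that the estimating equation is unbiased under two conditions:

- at each wave, $\hat\gamma_k=\gamma_k$ or $\hat\mu_k=\bar\mu_k$;
- $\hat w=w$ or $\hat\eta=\eta$.

The choice may differ from wave to wave, as in the sequentially doubly robust estimators of Luedtke et al. (2017) and Rotnitzky et al. (2017).

### 3.1 Estimating the nested regressions

The regressor $Y_{k+1}$ is incomplete, so the nuisance functions cannot always be fitted on respondents directly. Define signed weights by
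$$W_{T+1}=1,\qquad W_k=R_k\big\{c+(\gamma_k^{-1}-c)W_{k+1}\big\}.$$
By (A3) with all $\hat\mu_k=0$, we have $\mathbb E[W_{k+1}f]=\mathbb E[f]$ for every bounded $f=f(H_k,Y_{k+1})$. By (A2), $\|W_{k+1}\|$ is bounded uniformly in $T$.

Any estimating equation for $\gamma_k$, or for the regression of $\hat u_k$ on $C_k$ among units with $R_k=1$, can therefore be weighted by $W_{k+1}$. The response probabilities are fitted backward in $k$, and the nested regressions forward.

### 3.2 Inference

Let $e_k=\|\hat\mu_k-\bar\mu_k\|$. With sums running over both recursions and over $k\le K$, define
$$\begin{aligned}a_n&=\sum e_k+\|\hat w-w\|+\|\hat\eta-\eta\|,\\ r_n&=\sum\|\hat\gamma_k-\gamma_k\|\,e_k+\|\hat w-w\|\,\|\hat\eta-\eta\|+1\{K<T\}\sum\|\hat u_{K+1}\|.\end{aligned}$$

**Assumption 3.2 (Inference).** In every fold:

- **a.** $\hat\gamma_k\in[\gamma,1]$, $\hat w\in[0,B]$, and $\delta_n:=\max_{g-1\le k\le K}\|\hat\gamma_k-\gamma_k\|_\infty=o_{\mathbb P}(1)$.
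- **b.** $a_n=o_{\mathbb P}(1)$.
- **c.** $r_n=o_{\mathbb P}(n^{-1/2})$.

The exact counterparts of $\hat u_k$ shrink geometrically, so distant waves contribute little to these sums. One may set $\hat\mu_k=0$ at those waves.

**Theorem 3.3 (Asymptotic normality and efficiency).** *Let Assumptions 2.1, 2.2 and 3.2 hold with fixed $B$ and $\gamma>1/4$. The law, $T$, $g$ and $t$ may change arbitrarily with $n$. Then*
$$\sqrt n(\hat\theta-\theta^\star)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(\mathcal D_i)+o_{\mathbb P}(1).$$
*If $\mathbb V[\varphi]$ is bounded away from zero, then $\sqrt n(\hat\theta-\theta^\star)/\hat\sigma\rightsquigarrow\mathcal N(0,1)$, where*
$$\hat\sigma^2=\frac{n\sum_i(\hat\psi(\mathcal D_i)-A_i\hat\theta)^2}{(\sum_iA_i)^2}.$$

Assumption 3.2 can be met without any model for the serial dependence of the outcomes.

**Corollary 3.4 (Primitive conditions).** *Fix $g$ and $t$, and let Assumptions 2.1 and 2.2 hold with $\gamma>1/4$. Suppose that:*

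- *$Z$ and the $Y_s$ take values in fixed finite sets, and each possible value of $(Z,Y_s)$ has probability at least $1/B$;*
- *$\gamma_s$ is an unknown function of $(Z,Y_{s+1})$, which may differ across waves;*
- *$R_s\perp\!\!\!\perp R_{s+1}\mid Z,Y_{s+1}$ for $s<T$.*

*Then there are nuisance estimators that satisfy Assumption 3.2 for every sequence $T=T_n$.*

The laws used for the lower bound in Theorem 2.11a satisfy these three conditions when $B$ is large. Within this one class, root-$n$ estimation uniformly in $T$ is therefore possible for $\gamma>1/4$ and impossible for $\gamma<1/4$. The positive result covers panels so long that the sample contains no complete record.

## 4 An exactly solvable example

The threshold appears even when responses are in fact independent coin flips, if the analyst knows only Assumption 2.2.

Let $\gamma\le1/2$, and let the $R_s$ be i.i.d. Bernoulli$(\gamma)$, independent of the outcomes. Draw $Y_1$ uniformly from $\{-1,1\}$. With probability $\gamma/(1-\gamma)$ set $Y_{s+1}=s+1$, and otherwise set $Y_{s+1}=Y_s$. The outcome thus records the date of its latest change.

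Appendix A.3 shows that the efficiency bound $v_T=\mathbb V[\tilde Y_1]$ for the baseline mean satisfies
$$v_1=1/\gamma,\qquad v_{T+1}=4\gamma+(2-4\gamma)v_T.$$
The table evaluates this recursion. Its last column is the variance $\gamma^{-T}$ of complete-record weighting.

| $\gamma$ | $v_{10}$ | $v_{30}$ | $\lim v_T$ | Complete records, $T=10$ |
|---|---|---|---|---|
| 0.50 | 2 | 2 | 2 | $1.0\times10^3$ |
| 0.40 | 2.67 | 2.67 | 2.67 | $9.5\times10^3$ |
| 0.30 | 5.64 | 6.00 | 6 | $1.7\times10^5$ |
| 0.25 | 13 | 33 | $\infty$ | $1.0\times10^6$ |
| 0.20 | 42.4 | 1776 | $\infty$ | $9.8\times10^6$ |

## 5 Conclusions

When nonresponse depends on an adjacent outcome, the precision of a DiD analysis is governed by the response probability at a single wave. If that probability exceeds one quarter, the efficiency bound stays bounded and the assumption at the last wave is forgotten, however rare complete records become. Below one quarter, uniform root-$n$ estimation fails even when the mechanism is known.

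Two questions remain open. With unknown response probabilities, we have not determined whether uniformly consistent estimation is possible for $1/9\le\gamma\le1/4$. For dependence on $m\ge2$ subsequent outcomes, Appendix B locates the critical nonresponse probability only up to a constant factor.

# Appendix

## A Proof of main statements

### A.1 Preliminary identities

The linear map $\mathcal A_s$ fixes functions of $H_{s-1}$ and commutes with multiplication by them. It also preserves conditional means given $C_s$, and hence given $H_{s-1}$.

Write $f=\mu+e$ with $\mu$ as in (1). For any real $c$,
$$\mathcal A_sf-cR_sf=(1-cR_s)\mu+R_s(\gamma_s^{-1}-c)e.$$
Since $\mathbb E[e\mid C_s,R_s]=0$, the two terms are orthogonal. Therefore
$$\|\mathcal A_sf-cR_sf\|^2=\mathbb E\Big[\{1-\gamma_sc(2-c)\}\mu^2+\frac{(1-c\gamma_s)^2}{\gamma_s}e^2\Big].\tag{A1}$$

Now take $\gamma>1/4$ and $c=\gamma^{-1/2}<2$. The first coefficient is at most $1-\gamma c(2-c)=\rho^2$. The second is convex in $\gamma_s$ and equals $(c-1)^2\le\rho^2$ at both $\gamma$ and $1$. Hence
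$$\|\mathcal A_sf-cR_sf\|\le\rho\|f\|,\qquad\|R_s(\gamma_s^{-1}-c)f\|\le\rho\|f\|.\tag{A2}$$

For any $c$, the recursion (4) and Assumption 2.2a give
$$\mathbb E[cR_k\hat u_k+\hat u_{k+1}-\hat u_k\mid C_k]=\Big(\frac{\gamma_k}{\hat\gamma_k}-1\Big)(\bar\mu_k-\hat\mu_k).\tag{A3}$$
The terms inside the expectation sum over $k$ to $\hat Y_s-Y_s+1\{K<T\}\hat u_{K+1}$.

Finally, Assumption 2.1 gives $\mathbb E[A(Y_t-Y_{g-1}-\eta)]=\mathbb E[A]\theta^\star$. Since $\mathbb E[A\mid X]=\mathbb E[A_\infty w\mid X]$,
$$\mathbb E[(A-A_\infty\hat w)(Y_t-Y_{g-1}-\hat\eta)]=\mathbb E[A]\theta^\star+\mathbb E[A_\infty(w-\hat w)(\eta-\hat\eta)].\tag{A4}$$

### A.2 Proof of Lemma 2.5 and Proposition 2.6

The law of $(H_s,Y_{s+1})$ determines the law of $(C_s,R_s)$ and that of $Y_s$ given $C_s$ and $R_s=1$. By Assumption 2.2a it determines the law of $(C_s,R_s,Y_s)$, and so that of $(H_{s-1},Y_s)$. Backward induction from $s=T$ identifies all these laws. The formula for $\theta^\star$ follows from $\mathbb E[\tilde Y_s\mid Z]=\mathbb E[Y_s\mid Z]$ and (A4).

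For the proposition, let $S(\mathcal D)$ be bounded with mean zero, and tilt the observed law by $1+\varepsilon S$. Complete the data backward: for $s=T,\dots,1$, draw a missing $Y_s$ from the current law of $Y_s$ given $C_s$ and $R_s=1$. This enforces Assumption 2.2a.

By induction, the new law of $(C_s,R_s,Y_s)$ has density $1+O(\varepsilon)$, uniformly, with respect to the original one. Parallel trends is enforced by setting $Y_t^{(\infty)}=Y_{g-1}+\eta_\varepsilon(X)$ in cohort $g$. The tilted law thus belongs to the model. Hence the tangent space contains every mean-zero function in $L^2$.

Apply (A3) and (A4) under the tilted law, with $c=0$, $K=T$ and the original nuisance functions as estimates. Each factor in each error product is $O(\varepsilon)$, so
$$\varepsilon\,\mathbb E[\varphi S]=\mathbb E_\varepsilon[\varphi]=\frac{\mathbb E_\varepsilon[A]}{\mathbb E[A]}(\theta_\varepsilon-\theta^\star)+O(\varepsilon^2).$$
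Thus $\varphi$ is the unique gradient. Equation (2) is the law of total variance. ∎

### A.3 Proof of Theorem 2.7

**Upper bounds.** Let $\mathcal L=\mathcal A_T\cdots\mathcal A_{s+1}$. Suppose that $\|\mathcal Lu\|^2\le V\|u\|^2$ for all $u=u(H_s,Y_{s+1})$, where $V\ge1$. For $s=T$ the map $\mathcal L$ is the identity, so any $V\ge1$ will do.

The map $\mathcal L$ fixes functions of $H_s$ and preserves conditional means given $H_s$. The excess $\|\mathcal Lu\|^2-\|u\|^2$ is therefore unchanged when a function of $H_s$ is added to $u$. For every $c$ this gives
$$\|\mathcal L\mathcal A_sf\|^2\le\|\mathcal A_sf\|^2+(V-1)\|\mathcal A_sf-cR_sf\|^2.$$
Apply (A1), once with $0$ and once with $c$. The right side is at most $V'\|f\|^2$, where $V'$ is the largest value over $\xi\in[\gamma,1]$ of
$$F_1(\xi)=1+(V-1)\{1-\xi c(2-c)\},\qquad F_2(\xi)=\frac1\xi+(V-1)\frac{(1-c\xi)^2}{\xi}.$$
Both functions are convex, so only the endpoints matter. Also $F_1\le V$ whenever $0\le c\le2$.

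- For $\gamma\ge1/2$, take $V=c=1/\gamma$. Then $F_2(\gamma)=V$ and $F_2(1)=1+(V-1)(c-1)^2\le V$.
- For $1/4<\gamma\le1/2$, take $V=4\gamma/(4\gamma-1)$ and $c=2$. Then $F_2(1)=V$. Since $V=4\gamma(V-1)$, also $F_2(\gamma)=V/\gamma-4(V-1)(1-\gamma)=V$.
- For $\gamma\le1/4$, take $c=\gamma^{-1/2}\ge2$ and put $\lambda=(c-1)^2$. Then $V'\le1/\gamma+\lambda(V-1)$. Starting from $V=1$, this gives $3T+1$ when $\gamma=1/4$, and $O(\lambda^T)$ when $\gamma<1/4$.

Backward induction bounds $\|\mathcal A_T\cdots\mathcal A_sf\|^2/\|f\|^2$ by these quantities. Taking $f=1\{Z\in E\}(Y_s-\mathbb E[Y_s\mid Z])$ for arbitrary $E$ gives the upper bounds on $V_T(\gamma)$.

**Lower bounds.** Let $Z$ be constant and $Y_1$ uniform on $\{-1,1\}$. For $s<T$, draw pairs $(J_s,R_s)$ independently of the past, with $J_s\sim$ Bernoulli$(q)$:

- if $J_s=1$, set $Y_{s+1}=s+1$ and draw $R_s\sim$ Bernoulli$(\gamma)$;
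- if $J_s=0$, set $Y_{s+1}=Y_s$ and draw $R_s\sim$ Bernoulli$(b)$, where $b\ge\gamma$.

Draw $R_T\sim$ Bernoulli$(\gamma)$ independently. Since $Y_{s+1}$ determines $J_s$, Assumption 2.2 holds.

Let $s<T$ and $\mathbb E[f\mid H_{s-1}]=0$. Then $\mu=(1-J_s)f$, so $\mathcal A_sf=(1-J_s+J_sR_s/\gamma)f$. The conditional mean of $\mathcal A_sf$ given $H_s$ is
$$R_sf\cdot\frac{(1-q)b+q}{(1-q)b+q\gamma}.$$
It follows that $\|\mathcal A_sf\|^2=\alpha\|f\|^2$ and $\|\mathbb E[\mathcal A_sf\mid H_s]\|^2=\beta\|f\|^2$, where
$$\alpha=1-q+\frac q\gamma,\qquad\beta=\frac{\{(1-q)b+q\}^2}{(1-q)b+q\gamma}.$$

Later transforms fix this conditional mean. The remainder has mean zero given $H_s$ and stays orthogonal to it. By induction, when $k$ waves remain, the squared norm of every such $f$ is multiplied by the same number $v_k$, with
$$v_1=1/\gamma,\qquad v_{k+1}=\beta+(\alpha-\beta)v_k.$$
Thus $V_T(\gamma)\ge\mathbb V[\tilde Y_1]=v_T$. Three choices finish the proof of a–c.

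- The choice $q=1$ gives $v_T=1/\gamma$.
- For $\gamma\le1/2$, the choice $b=\gamma$, $q=\gamma/(1-\gamma)$ gives $\alpha=2$ and $\beta=4\gamma$. Then $v_T\to4\gamma/(4\gamma-1)$ if $\gamma>1/4$, and $v_T=T+3$ if $\gamma=1/4$.
- The choice $b=1$, $q=1/(1+\sqrt\gamma)$ gives $\alpha-\beta=\lambda$. Then $v_T\ge\lambda^{T-1}$.

**The ATT.** Equation (2) bounds $\mathbb V[\varphi]$ by a constant times $V_T(\gamma)$. For the converse, let $g=t=2$, and let $G$ be uniform on $\{2,\infty\}$ and independent of the process above. Multiply $Y_2,\dots,Y_T$ by $\varepsilon>0$. This leaves $\tilde Y_1$ unchanged and multiplies $\tilde Y_2$ by $\varepsilon$. Hence $\mathbb V[\varphi]\to4v_T$ as $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 2.9

It suffices to prove the one-step inequality
$$d(H_{s-1},Y_s)\le c\,d(H_s)+\rho\,d(H_s,Y_{s+1}).\tag{A5}$$
Iterating it and using the data-processing inequality $d(H_k)\le d(H_K)$ gives the first claim.

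Let $M=P+Q$ on the space of $(C_s,Y_s)$, and put $p=dP/dM$ and $\bar p=\mathbb E_M[p\mid C_s]$. Let $a,b\in[\gamma,1]$ be versions of $\gamma_s$ under $P$ and $Q$. For $x\in[0,1]$ define, with $0/0=0$,
$$\Delta_1(x)=\frac{\{ax-b(1-x)\}^2}{ax+b(1-x)},\qquad\Delta_0(x)=\frac{\{(1-a)x-(1-b)(1-x)\}^2}{(1-a)x+(1-b)(1-x)},$$
$$\ell(x)=(1-ca)x-(1-cb)(1-x).$$
Splitting on $R_s$ and using Assumption 2.2a gives
$$d(H_s,Y_{s+1})^2=\int\{\Delta_1(p)+\Delta_0(\bar p)\}\,dM.$$

**Step 1: $\ell^2\le\rho^2(\Delta_0+\Delta_1)$.** Put $D=ax+b(1-x)\ge\gamma$. Write $\Delta_1=z_1^2/D$ and $\Delta_0=z_0^2/(1-D)$, where $z_1$ and $z_0$ are the expressions in braces. Then $\ell=z_0-(c-1)z_1$. By Cauchy–Schwarz,
$$\ell^2\le\{1-D+(c-1)^2D\}(\Delta_0+\Delta_1).$$
The factor in braces is $1-Dc(2-c)\le\rho^2$.

**Step 2: $\rho^2\Delta_1-\ell^2$ is convex.** By symmetry assume $a\le b$. Then $\Delta_1''=8a^2b^2/D^3\ge8a^2/b$, while $(\ell^2)''=2(2-ca-cb)^2$. Since $\rho\ge c-1$, it is enough to show
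$$|2-ca-cb|\sqrt b\le2(c-1)a.$$

If $ca+cb\ge2$, the left side is at most $ca+c-2$. This is at most $2(c-1)a$, because $c<2$ and $a\le1$.

Otherwise consider $y\mapsto(2-ca-cy)\sqrt y$ for $y\ge a$. Its derivative has the sign of $2-ca-3cy$, which is at most $2-4\sqrt\gamma<0$. The left side is therefore at most
$$2(1-ca)\sqrt a=2a(a^{-1/2}-c\sqrt a)\le2a(c-1).$$

**Step 3.** Jensen's inequality given $C_s$, followed by Step 1, yields
$$\mathbb E_M[\rho^2\Delta_1(p)-\ell(p)^2\mid C_s]\ge\rho^2\Delta_1(\bar p)-\ell(\bar p)^2\ge-\rho^2\Delta_0(\bar p).$$
Hence $\|\ell(p)\|_{L^2(M)}\le\rho\,d(H_s,Y_{s+1})$.

Now take $\mathbb E_M[\,\cdot\mid H_{s-1},Y_s]$ in the identity
$$2p-1=\ell(p)+c\{ap-b(1-p)\}.$$
The left side then has $L^2(M)$ norm $d(H_{s-1},Y_s)$. The first term on the right has norm at most $\|\ell(p)\|_{L^2(M)}$.

The term in braces becomes $p_1-q_1$. Here $p_1$ and $q_1$ are the densities of $(H_{s-1},Y_s)$ on the event $R_s=1$ under $P$ and $Q$. Since $p_1+q_1\le1$,
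$$\int(p_1-q_1)^2dM\le\int\frac{(p_1-q_1)^2}{p_1+q_1}dM\le d(H_s)^2.$$
The triangle inequality proves (A5).

For the second claim take $K=T-1$, so that $d(H_{s-1},Y_s)\le\sqrt2\rho^{T-s}$. The function $\omega$ is the same under both laws. Cauchy–Schwarz gives
$$|\mathbb E_P[\omega Y_s]-\mathbb E_Q[\omega Y_s]|\le\sqrt2B\|\omega\|\,d(H_{s-1},Y_s).$$
Add the bounds for $s=g-1$ and $s=t$. ∎

### A.5 Proof of Theorem 2.11

We work within one cohort and write $\mathcal F_j=\sigma(Y_1,\dots,Y_j,R_1,\dots,R_{j-1})$.

For the lower bounds, $G$ is uniform on $\{2,\infty\}$, and only the law of the treated cohort differs between two hypotheses. Parallel trends is arranged as in A.2. We use Le Cam's two-point argument. If the two sample laws are within total variation distance $1/2$, every estimator errs by at least half the difference in ATTs, with probability at least $1/4$, under one of them.

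**Part a, lower bound.** Put $\xi(1)=\gamma$, $\xi(0)=1$ and $q=(1-2\gamma)/(1-\gamma)$. Under $P_0$, let $Y_1$ be uniform on $\{-1,1\}$ and let $R_T=1$. Independently, let the pairs $(Y_{j+1},R_j)$, $j<T$, be i.i.d., with $Y_{j+1}\sim$ Bernoulli$(q)$ and $R_j\mid Y_{j+1}\sim$ Bernoulli$(\xi(Y_{j+1}))$.

Define $h(1)=1/(1-2\gamma)$ and $h(0)=-1$. Direct calculation gives, for $j\ge2$,
$$\mathbb E_0[h(Y_j)]=1,\qquad\mathbb E_0[h(Y_j)\mid R_{j-1}=1]=0.\tag{A6}$$
Thus $M_j=\prod_{i=2}^jh(Y_i)$ is a martingale with mean one.

Fix $k\ge1$. Let $\tau$ be the first $j\ge2$ at which $Y_2,\dots,Y_j$ contain $k+1$ ones, or $R_{j-1}=0$, or $j=T$. Define
$$\frac{dP_1}{dP_0}=1+\varepsilon Y_1M_\tau,\qquad\varepsilon=\tfrac12(1-2\gamma)^{k+1}.$$
This density lies in $[1/2,3/2]$. It gives $\mathbb E_1[Y_1]=\varepsilon$ and leaves the joint law of all other variables unchanged. The two ATTs therefore differ by $\varepsilon$.

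On $\mathcal F_{j+1}$ the density is $1+\varepsilon Y_1M_{\tau\wedge(j+1)}$, which does not involve $R_j$. So $P_1$ satisfies Assumption 2.2 with the same response probabilities as $P_0$.

The observed likelihood ratio is $1+\varepsilon\mathbb E_0[Y_1M_\tau\mid\mathcal D]$. Let $j$ be the first missing wave, if there is one.

- If $j=1$, the ratio equals one, because $Y_1$ is unobserved and independent of everything else.
- If $j\ge2$ and $Y_2,\dots,Y_{j-1}$ contain fewer than $k$ ones, then $\tau=j+1$ for both values of $Y_j$. Averaging over the unobserved $Y_j$ and using (A6), the ratio again equals one.

In all remaining cases, either $Y_2,\dots,Y_T$ contain fewer than $k$ ones, or each of the first $k$ ones $Y_i$ has $R_{i-1}=1$. The second event has probability at most $\gamma^k$. By a binomial tail bound, so does the first once $T$ exceeds a large multiple of $k$.

Take $k=\lceil\log(4n)/\log(1/\gamma)\rceil$. The sample laws are then within $2n\gamma^k\le1/2$ in total variation, and $\varepsilon$ is of order $n^{-\kappa}$.

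**Part a, upper bound.** We estimate $\mathbb E[Y_s]$, scaled so that $|Y_s|\le1$. We may assume $\mathbb P[R_k=1\mid\mathcal F_k,Y_{k+1}]=\gamma_k$. Indeed, draw $(R_k,Y_{k+1})$ successively from its law given $(H_{k-1},Y_k)$. This changes neither the law of $\mathcal D$ nor that of $Y_s$.

Put $r=1/(1-\kappa)\in(1,2)$ and $\Lambda=n^{1/r}$. Define $u_s=Y_s$ and $u_{k+1}=R_k(\gamma_k^{-1}-2)u_k$. Let $\tau$ be the first $k$ with $|u_k|>\Lambda$, or $T+1$ if there is none. Set
$$U=2\sum_{k=s}^{\tau-1}R_ku_k+u_\tau1\{|u_\tau|\le\Lambda\}=Y_s+\sum_{k=s}^{\tau-1}\Big(\frac{R_k}{\gamma_k}-1\Big)u_k-u_\tau1\{|u_\tau|>\Lambda\}.\tag{A7}$$
The first expression is observed, since each term vanishes unless all the outcomes needed to compute it are recorded.

The function $D(\xi)=1-\xi|\xi^{-1}-2|^r$ is concave. It satisfies $D(\gamma)=D(1)=0$ and $D(1/2)=1$. Hence $D(\xi)\ge(\xi-\gamma)(1-\xi)\ge0$ on $[\gamma,1]$.

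It follows that $|u_k|^r$ is a supermartingale and $\mathbb E|u_\tau|^r\le1$. Also $|u_\tau|\le\Lambda/\gamma$. The last term in (A7) thus has absolute mean at most $\Lambda^{1-r}$ and second moment at most $\Lambda^{2-r}/\gamma$.

To bound the martingale sum in (A7), let $\Phi(u)=(4/\gamma)\Lambda^{2-r}|u|^r-u^2$. This is nonnegative for $|u|\le\Lambda/\gamma$. On $\{k<\tau\}$, with $\xi=\gamma_k$,
$$\begin{aligned}\Phi(u_k)-\mathbb E[\Phi(u_{k+1})\mid\mathcal F_k,Y_{k+1}]&\ge u_k^2\Big\{\frac4\gamma D(\xi)+\frac{(1-\xi)(1-4\xi)}\xi\Big\}\\&\ge(1-4\gamma)\frac{1-\xi}\xi u_k^2.\end{aligned}$$
The last expression is $1-4\gamma$ times the conditional variance of the $k$th increment. Summing over $k$, the martingale has second moment $O(\Lambda^{2-r})$.

The sample mean of $U$ therefore has bias $O(\Lambda^{1-r})$ and variance $O(\Lambda^{2-r}/n)$. Its error is $O_{\mathbb P}(n^{-\kappa})$. Apply this to the four cohort means that make up $\theta^\star$.

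**Part b.** Put $o=1/\gamma-1>8$. For $L\ge1$, let $\nu_L^+$ be the law of $(S,R,Y')\in\{-1,1\}\times\{0,1\}\times\{-1,0,1\}$ proportional to the following masses.

| | $R=1,\ S=1$ | $R=1,\ S=-1$ | $R=0$ |
|---|---|---|---|
| $Y'=1$ | $3L$ | $1$ | $o(3L+1)$ |
| $Y'=-1$ | $L$ | $3$ | $o(3L+1)/L$ |
| $Y'=0$ | $4$ | $4L$ | $0$ |

In each row, the mass at $R=0$ is divided between $S=\pm1$ in the proportions of the first two columns. Let $\nu_L^-$ be the law of $(-S,R,-Y')$. Three properties can be read from the table.

1. Under both laws $S\perp\!\!\!\perp R\mid Y'$, and the odds of $R=0$ given $Y'$ are at most $o$.
2. The variable $RS$ has the same distribution under both laws, because the first two columns have equal sums.
3. The likelihood ratio of $(RS,Y')$ is $L^{\chi(RS,Y')}$, for a function $\chi$ with values in $\{-1,1\}$.

Let $N_\pm$ be the total mass at $S=\pm1$, and put $\Psi(L)=N_+/N_-$. Adding the entries gives
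$$N_+-LN_-=(L^2-1)\Big(\frac{2o}{L+3}-4\Big).$$
Fix $L_1\in(1,o/2-3)$. Then $\Psi$ is continuous, $\Psi(1)=1$, and $\Psi(L)-1\ge(1+\zeta)(L-1)$ on $[1,L_1]$ for some $\zeta>0$. We can therefore choose $L_{s+1}\in(1,L_s)$ with $\Psi(L_{s+1})=L_s$. The sequence $L_s-1$ decays geometrically.

Construct $P_\pm$ as follows. Let $Y_1=S_1\in\{-1,1\}$, with odds $L_1^{\pm1}$ of being one. Given $\mathcal F_s$, draw $(R_s,Y_{s+1})$ from $\nu_{L_{s+1}}^\pm(\,\cdot\mid S=S_s)$, and set $S_{s+1}=\chi(R_sS_s,Y_{s+1})$. Set $R_T=1$. Each $S_s$ is a function of $(H_{s-1},Y_s)$.

We claim that $H_{s-1}$ has the same law under $P_+$ and $P_-$, and that the likelihood ratio of $(H_{s-1},Y_s)$ is $L_s^{S_s}$. This holds for $s=1$.

Suppose it holds at $s$. Given $H_{s-1}$, both conditional laws have total mass one, which forces the odds of $S_s=1$ to be $L_s^{\pm1}$. These are the odds of $S=1$ under $\nu_{L_{s+1}}^\pm$. Moreover, the law of $Y_s$ given $(H_{s-1},S_s)$ is common to $P_+$ and $P_-$.

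Hence, given $H_{s-1}$, the triple $(S_s,R_s,Y_{s+1})$ has law $\nu_{L_{s+1}}^\pm$, and $Y_s$ is generated from $S_s$ by a common kernel. Property 1 gives Assumption 2.2 at wave $s$. Properties 2 and 3 give the claim at $s+1$.

The likelihood ratio of $\mathcal D$ is thus $L_T^{\pm1}$. The sample laws are within $n(L_T-1)\le1/2$ in total variation when $T\ge C_0\log(2n)$. Yet $\mathbb E_\pm[Y_1]=\pm(L_1-1)/(L_1+1)$. After replacing $Y_2$ by $-Y_2$ in both laws if necessary, the ATTs differ by at least $2(L_1-1)/(L_1+1)$. ∎

### A.6 Proof of Theorem 3.3

Write $\lesssim$ for inequality up to a constant depending only on $B$ and $\gamma$. Put $\mathcal B_kf=\mathcal A_kf-cR_kf$, and define $u_s=Y_s$ and $u_{k+1}=\mathcal B_ku_k$. Later transforms fix $R_ku_k$, so by (A2)
$$\tilde Y_s=c\sum_{k=s}^TR_ku_k+u_{T+1},\qquad\|u_{k+1}\|\le\rho\|u_k\|.\tag{A8}$$

**Errors do not accumulate.** From (4),
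$$\hat u_{k+1}-\mathcal B_k\hat u_k=\Big(1-\frac{R_k}{\hat\gamma_k}\Big)(\hat\mu_k-\bar\mu_k)+R_k\Big(\frac1{\hat\gamma_k}-\frac1{\gamma_k}\Big)(\hat u_k-\bar\mu_k).$$
This has norm at most $e_k/\gamma+\delta_n\gamma^{-2}\|\hat u_k\|$. Put $\bar\rho=(1+\rho)/2$. With probability tending to one, $\rho+\delta_n\gamma^{-2}\le\bar\rho$. On that event,
$$\|\hat u_{k+1}\|\le\bar\rho\|\hat u_k\|+e_k/\gamma,\tag{A9}$$
$$\|\hat u_{k+1}-u_{k+1}\|\le\rho\|\hat u_k-u_k\|+e_k/\gamma+\delta_n\gamma^{-2}\|\hat u_k\|.$$
Summing over $k$ gives
$$\sum_{k\le K+1}\|\hat u_k\|\lesssim1+a_n,\qquad\sum_{k\le K+1}\|\hat u_k-u_k\|\lesssim a_n+\delta_n.$$
If $K<T$, the terms of (A8) beyond wave $K$ have total norm $\lesssim\|u_{K+1}\|$. Hence $\|\hat Y_s-\tilde Y_s\|\lesssim a_n+\delta_n+r_n$.

**Linear expansion.** Let $\psi=\mathbb E[A]\varphi+A\theta^\star$. By Theorem 2.7, $\mathbb E[\tilde Y_s^2\mid Z]\lesssim1$. Therefore
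$$\|\hat\psi-\psi\|\lesssim a_n+\delta_n+r_n=o_{\mathbb P}(1).$$
Identities (A3) and (A4), with Cauchy–Schwarz, give $|\mathbb E[\hat\psi-\psi]|\lesssim r_n$.

Apply Chebyshev's inequality within each fold, conditionally on its training data. The sample mean of $\hat\psi-\psi$ is then $o_{\mathbb P}(n^{-1/2})$. Thus
$$\hat\theta-\theta^\star=\frac{\mathbb E[A]\,n^{-1}\sum_i\varphi(\mathcal D_i)+o_{\mathbb P}(n^{-1/2})}{n^{-1}\sum_iA_i}.$$
Since $\mathbb V[\varphi]\lesssim1$ and $\mathbb E[A]\ge1/B$, the expansion follows.

**Normality.** The map $\mathcal B_k$ has norm at most $\rho$ on $L^2$ and at most $1+2/\gamma+c$ on $L^\infty$. By Riesz–Thorin interpolation, there is a $q>2$, depending only on $\gamma$, for which its norm on $L^q$ is bounded by a constant less than one.

By (A8), $\mathbb E|\varphi|^q\lesssim1$. Lyapunov's central limit theorem applies, and so does the weak law of large numbers for $\varphi^2$. Together with $\|\hat\psi-\psi\|=o_{\mathbb P}(1)$, the latter gives $\hat\sigma^2-\mathbb V[\varphi]=o_{\mathbb P}(1)$. ∎

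### A.7 Proof of Corollary 3.4

Take $K=\min\{T,t+\lceil\log^2n\rceil\}$ and put $R_{T+1}=1$. By assumption,
$$\gamma_k=\mathbb P[R_k=1\mid Z,Y_{k+1},R_{k+1}=1].$$
Each conditioning cell has probability at least $\gamma/B$. Estimate $\gamma_k$ and $w$ by clipped cell frequencies. Their expected sup-norm errors are $O(n^{-1/2})$, uniformly in $k$. Hence $\delta_n=O_{\mathbb P}(n^{-1/2}\log^2n)$.

Whenever $\hat\mu_k=0$, the second bound in (A2) gives, on the event used for (A9),
$$\|\hat u_{k+1}\|\le\bar\rho\|\hat u_k\|,\qquad e_k\le\|\hat u_k\|.\tag{A10}$$

As a pilot step, run (4) with all $\hat\mu_k=0$, starting from the indicator of a cell of $(H_{s-1},Y_s)$. By (A3) and (A10), the result has vanishing bias and bounded second moment. Averaging it over a separate part of the training sample consistently estimates the law of $(H_{s-1},Y_s)$, for each fixed $s$. This also gives a consistent $\hat\eta$.

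Fix an integer $D\ge t$. For $k\le D$, let $\hat\mu_k$ be the resulting plug-in estimate of $\mathbb E[\hat u_k\mid C_k,R_k=1]$, clipped to the range of $\hat u_k$. For $k>D$, let $\hat\mu_k=0$.

For fixed $D$, the functions involved and the number of cells are bounded. Cells of vanishing probability contribute negligibly in $L^2$. So $e_k=o_{\mathbb P}(1)$ for $k\le D$, uniformly over the class.

If $T\le D$, this completes the proof. Otherwise (A9) gives $\|\hat u_{D+1}\|\le B\bar\rho^{D-t}+o_{\mathbb P}(1)$, and (A10) gives geometric decay after wave $D$. Consequently
$$a_n+\sqrt n\,r_n\le\bar\rho^{D-t}O_{\mathbb P}(1)+o_{\mathbb P}(1),$$
where the $O_{\mathbb P}(1)$ term is uniform in $D$. Letting $D=D_n\to\infty$ slowly enough proves Assumption 3.2. ∎

## B Dependence on several subsequent outcomes

Replace $C_s$ in Assumption 2.2 by $(H_{s-1},Y_{s+1},\dots,Y_{s+m})$, with $Y_j=0$ for $j>T$. The transform (1) now acts on functions of $(H_{s-1},Y_s,\dots,Y_{s+m-1})$. Lemma 2.5 and Proposition 2.6 hold with the same proofs. The next result shows that the critical nonresponse probability is of order $1/m$.

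**Proposition B.1.** *Let $o=1/\gamma-1$.*

- **a.** *If $3mo<1$, then for every $T$ and $s$,*
$$\mathbb V[\tilde Y_s\mid Z]\le\Big(1+\frac o{1-3mo}\Big)\mathbb V[Y_s\mid Z].$$
- **b.** *If $\gamma^{\lceil m/2\rceil}<1/4$, no estimator of the ATT with $g=t=2$ is root-$n$ consistent uniformly over $T$ and the model, even with known response probabilities.*

*Proof.* **a.** Let $\mathcal E_s(f)=\|\mathcal A_T\cdots\mathcal A_sf\|^2-\|f\|^2$. By (A1) with $c=0$, this is a nonnegative quadratic form. Put $a=o/(1-3mo)$.

We claim that $\mathcal E_s(f)\le ja\|f\|^2$ whenever $f$ depends only on $(H_{s-1},Y_s,\dots,Y_{s+j-1})$, for $0\le j\le m$. This is clear for $j=0$ and for $s=T+1$. We proceed by backward induction on $s$.

Write $f=\mu+e$ and $o_s=1/\gamma_s-1$. Later transforms commute with multiplication by $R_s$, so
$$\mathcal E_s(f)=\mathbb E[o_se^2]+\mathcal E_{s+1}\big((1-R_s)\mu\big)+\mathcal E_{s+1}(R_sf+R_so_se).$$
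Let $\|f\|=1$. Then $\|(1-R_s)\mu\|^2\le1-\gamma$ and $\|R_so_se\|^2\le\gamma o^2$. The function $R_sf$ depends on $H_s$ and only $j-1$ further outcomes.

The induction hypothesis and the triangle inequality for $\sqrt{\mathcal E_{s+1}}$ give
$$\mathcal E_s(f)\le o+ma(1-\gamma)+\Big(\sqrt{(j-1)a}+o\sqrt{ma\gamma}\Big)^2\le(j-1)a+o+3mao=ja.$$
Here we used $1-\gamma+\gamma o^2=o$. Take $j=1$ and conclude as in A.3.

**b.** Put $b=\lceil m/2\rceil$. Use the pair of laws from the lower bound in Theorem 2.11a with $\gamma^b$ in place of $\gamma$, modified at the first wave as follows. Keep $\mathbb P[R_1=1\mid Y_2=1]=\gamma$, choose the factor $h(Y_2)$ to satisfy (A6), and count ones only from $Y_3$ onward. This changes only constants.

Replace each $Y_j$, $j\ge2$, by a block of $b$ binary outcomes, uniform subject to their sum being $Y_j$ modulo two. Observe each independently with probability $\xi(Y_{j+1})^{1/b}\ge\gamma$, so that $R_j$ indicates a fully observed block. The last block is always observed. If $m$ is even, insert a constant, always observed wave between consecutive blocks.

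The $m$ waves following any member of a block contain the whole next block. They contain at most a proper subset of the block after that, which is independent noise. The modified Assumption 2.2 therefore holds.

The recorded values in an incomplete block are uniform noise. Its response pattern has a known law, because $R_j=0$ implies $\xi(Y_{j+1})=\gamma^b$. The new data are thus obtained from the original data by a randomization common to both hypotheses.

The law of every outcome other than $Y_1$ is the same under the two hypotheses, so the ATTs still differ by $\varepsilon$. The lower bound carries over, with exponent $\log(1-2\gamma^b)/\log\gamma^b<1/2$. ∎
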